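# Sharp bounds on the number of subproblems in two-level methods for the linear complementarity problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many subproblems are needed to solve exactly a linear complementarity problem with an $n\times n$ $M$-matrix, when the data are accessed only through subproblems. Each subproblem is chosen adaptively, is solved exactly, and contains any number of linear conditions together with at most $s$ obstacle conditions. For deterministic methods the optimal worst-case number is exactly $n-s+1$. For randomized methods the optimal worst-case expected number has order $1+(n-s)^2/n$, and it is $(1/2+o(1))n$ when $s=o(n)$. Both orders of growth persist for symmetric $M$-matrices. The lower bounds use dense matrices and concern finite termination, not approximation to a fixed tolerance.

## 1 Introduction

Let $A\in R^{n\times n}$ be a nonsingular $M$-matrix, let $b\in R^n$, and put $F(x)=Ax+b$. We study the linear complementarity problem (LCP)

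$$u\ge0,\qquad F(u)\ge0,\qquad u^TF(u)=0. \tag{1.1}$$

Two-level domain decomposition methods reduce (1.1) to linear systems and smaller obstacle problems. The algorithm TLDD of Xie, Sun and Zeng [1], which builds on [2, 3], encloses the coincidence set between an inner and an outer approximation. It solves obstacle subproblems around the undecided indices, and it reaches $u$ in finitely many steps. We ask how far this finite termination result can be improved. If obstacle subproblems of dimension $s$ are available, how many steps can the best choice of subdomains and boundary data save?

For $s=0$, upper bounds are classical. Chandrasekaran's method [4] needs the value $F(0)$ and at most $n$ linear systems. For related results on active set methods, policy iteration and pivoting, see [5–7]. Slow convergence of the primal-dual active set method is analyzed in [8], but this does not restrict other methods. General lower bounds are known for solving linear systems by matrix-vector products [9, 10]. They do not apply here, since a whole linear system is a single subproblem. Lower bounds for unique sink orientations [11] concern abstract instances and answers that consist of signs, whereas our subproblems return exact real vectors. We know of no published bounds that determine the effect of obstacle subproblems or of randomization in this setting.

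For $0\le s\le n$, put

$$\Phi=\sum_{m=s+1}^n\Big(1-\frac sm\Big),\qquad\text{so that}\qquad \frac{(n-s)^2}{2n}\le\Phi\le\frac{(n-s)^2}{n}. \tag{1.2}$$

Table 1 lists our results. They refer to methods that compute the pair $(u,F(u))$ exactly and learn about $A$ and $b$ only from subproblems with at most $s$ obstacle conditions.

**Table 1 Optimal worst-case number of subproblems (expected number for randomized methods)**

| Methods | Upper bound | Lower bound | Lower bound for symmetric $A$ |
|---|---|---|---|
| Deterministic | $n-s+1$ | $n-s+1$ | $\frac{n-s-2}{4}$ |
| Randomized | $\min\{\Phi+\ln(1+6\Phi)+4,\ \frac{n-s}2+3\}$ | $1+\frac\Phi2$ | $\frac{(n-s)(n-s-2)}{16n}$ |

Thus an obstacle solver of dimension $s$ saves a deterministic method exactly $s$ subproblems. With $s=0.99n$, even randomized methods need a number proportional to $n$. With $s=n-\lceil\sqrt n\,\rceil$, random subdomains give a bounded expected number, while every deterministic method needs more than $\sqrt n$.

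Section 2 defines the model and two algorithms, and Section 3 analyzes these algorithms. Section 4 proves the lower bounds. Section 5 treats symmetric matrices.

## 2 Preliminaries and two algorithms

Let $N=\{1,\dots,n\}$, $N^0=\{j:u_j=0\}$ and $N^+=N\setminus N^0$. We write $e_j$ for the unit vectors, $e=(1,\dots,1)^T$, $z^+=\max(z,0)$, and $\|\cdot\|$ for the Euclidean norm.

A *subproblem* asks for $x\in R^n$ satisfying, for each $j\in N$, either a *linear condition*

$$(1-\beta_j)x_j+\beta_jF_j(x)=\gamma_j,\qquad 0\le\beta_j\le1, \tag{2.1}$$

or an *obstacle condition*

$$\min\{x_j-\psi_j,\ F_j(x)-\gamma_j\}=0. \tag{2.2}$$

At most $s$ indices may carry obstacle conditions. The real numbers $\gamma_j,\psi_j$ are arbitrary.

Eliminating the unknowns with linear conditions leaves an LCP of dimension at most $s$. Its matrix is a nonsingular $M$-matrix, because this class is closed under taking principal submatrices, adding nonnegative diagonal matrices, and taking Schur complements. Hence the solution $x$ exists and is unique (see [12]). The *answer* to the subproblem is $(x,F(x))$.

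The two operators of [1] are special cases. Both fix $x=v$ outside a set $J$. On $J$, the operator $G_J(v)$ imposes $F_J(x)=0$, and $T_J(v)$ imposes $\min\{x_J,F_J(x)\}=0$; the latter is allowed if $|J|\le s$. Evaluations of $F$ are subproblems too, as are the usual semismooth Newton and interior point equations.

**Definition 2.1** A *deterministic method* knows $n$ and $s$, but not $A$ or $b$. It poses subproblems one after another and must output $(u,F(u))$. Each subproblem, the decision to stop, and the output are arbitrary Borel functions of the earlier answers. In a *randomized method*, they are Borel functions of these answers and a random seed, and the output must be correct for every seed. The *cost* is the number of subproblems posed.

If only $u$ or $N^0$ is required, the optimal cost drops by at most one, since one more subproblem then gives $(u,F(u))$.

For disjoint $L,C\subseteq N$, let $W(L,C)$ be the solution $w$ of

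$$F_L(w)=0,\qquad \min\{w_C,F_C(w)\}=0,\qquad w_{N\setminus(L\cup C)}=0.$$

**Algorithm 2.1** (Outer approximation with obstacle subproblems) Set $L=\emptyset$.

1. Choose $C\subseteq N\setminus L$ with $|C|=\min\{s,n-|L|\}$, and compute $w=W(L,C)$.
2. If $F(w)\ge0$, stop. Otherwise replace $L$ by
$$L'=L\cup\{j:w_j>0\text{ or }F_j(w)<0\} \tag{2.3}$$
and return to step 1.

**Algorithm 2.2** (Correction of a random partition)

1. Solve $F(x)=0$ and $F(x')=e$, and set $d=x'-x=A^{-1}e>0$. Fix $C$ with $|C|=s$. Put each other index into $L$ or $O$ with probability $1/2$ each.
2. Compute $w=W(L,C)$.

   (a) If $F_j(w)<0$ for some $j\in O$, move one such $j$ to $L$ and repeat step 2.

   (b) Otherwise, if $w\ge0$, stop.

   (c) Otherwise move an index $j\in L$ minimizing $w_j/d_j$ to $O$ and repeat step 2.

**Remark 2.1** For $s=0$, Algorithm 2.1 is Chandrasekaran's method. It is also the outer iteration of TLDD started from zero. Indeed, in the notation of [1], that iteration sets the unknowns in $I^{k+1}\cup O^k$ to zero, and $I^{k+1}\subseteq N^0\subseteq O^k$. So the inner iteration of TLDD never changes the outer one.

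**Remark 2.2** The use of random subproblems is in the spirit of Clarkson's algorithms for linear programming [13]. Step 2(c) is a ratio test of the kind used in parametric pivoting [14].

## 3 The convergence of Algorithms 2.1 and 2.2

We begin with the standard comparison principle.

**Lemma 3.1** *If for every $j$ either $v_j\le w_j$ or $F_j(v)\le F_j(w)$, then $v\le w$. If $v\le w$ and $v_j=w_j$, then $F_j(v)\ge F_j(w)$.*

*Proof* Let $J=\{j:v_j>w_j\}$. The off-diagonal entries of $A$ are nonpositive, so $A_{JJ}(v-w)_J\le0$. Since $A_{JJ}^{-1}\ge0$, the set $J$ is empty. The second statement follows from the same sign pattern. □

**Lemma 3.2** *Let $w=W(L,C)$, and define $L'$ by (2.3). Then*

(a) *$w\le u$, and every $j$ with $w_j>0$ or $F_j(w)<0$ belongs to $N^+$;*

(b) *$W(J,\emptyset)\le w$ whenever $L\subseteq J\subseteq L\cup C$;*

(c) *$w\le W(L',\emptyset)$.*

*Proof* For each $j$, either $w_j=0\le u_j$ or $F_j(w)=0\le F_j(u)$. Hence $w\le u$. If $F_j(w)<0$, then $w_j=0$, and $u_j=0$ would give $F_j(u)\le F_j(w)<0$. This proves (a).

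For (b), apply Lemma 3.1, using $F(w)\ge0$ on $J$ and $w\ge0$ outside $J$. For (c), use $F(w)\le0$ on $L'$ and $w=0$ outside $L'$. □

By (b), (c) and induction, $0\le W(L,\emptyset)\le w$ throughout Algorithm 2.1. Therefore $w=u$ when it stops.

**Lemma 3.3** *Consider a step of Algorithm 2.1 with $m=n-|L|>s$. There is an ordering $j_1,\dots,j_m$ of $N\setminus L$, independent of $C$, with the following property. If $j_i$ is the first index outside $C$, then either $w=u$ or $j_1,\dots,j_i\in L'$.*

*Proof* Put $L_0=L$ and $v^k=W(L_k,\emptyset)$. As long as $F(v^{k-1})$ has a negative component, let $j_k$ be the index of one and put $L_k=L_{k-1}\cup\{j_k\}$. Lemma 3.1 gives $v^k\ge v^{k-1}\ge0$, so the process ends with $v^p=u$ for some $p$. List the remaining indices after $j_p$ in any order.

By Lemma 3.2(b), $v^k\le w$ for $k\le\min\{i-1,p\}$. If $i>p$, this gives $w=u$. Otherwise let $k\le i$. Then $v^{k-1}\le w$ and $v^{k-1}_{j_k}=0$. Hence either $w_{j_k}>0$ or $F_{j_k}(w)\le F_{j_k}(v^{k-1})<0$. □

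**Theorem 3.4** *Let $A$ be a nonsingular $M$-matrix.*

(a) *Algorithm 2.1 has cost at most $n-s+1$, however the sets $C$ are chosen.*

(b) *If each $C$ is chosen uniformly at random, its expected cost is at most $\Phi+\ln(1+6\Phi)+4$.*

(c) *Algorithm 2.2 stops at $u$, with expected cost at most $(n-s)/2+3$.*

*Proof* (a) Every step that does not stop enlarges $L$, and a step with $n-|L|\le s$ stops.

(b) The case $s=0$ follows from (a), so let $s\ge1$. Put $r=(n-|L|-s)^+$, and set $r=0$ after stopping. With $\rho=\sqrt{s/2}$, define

$$\varphi(r)=\sum_{k=1}^r\frac{k}{s+k},\qquad \omega(r)=\int_0^r\frac{dx}{\max\{x,\rho\}}.$$

Consider a step with $r\ge1$, and let $m=r+s$. By Lemma 3.3, the next value of $r$ is at most $(r-i)^+$, where

$$\Pr(i=l+1)=\Pr(i>l)\,\frac r{m-l},\qquad 0\le l\le s.$$

Consequently,

$$\mathbb E\big[\varphi(r)-\varphi((r-i)^+)\big]=\sum_{l=0}^s\Pr(i>l)\frac{(r-l)^+}{m-l}=1-\frac{\mathbb E\min\{i-1,r\}}r.$$

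If $r\ge\rho$, then $\omega(r)-\omega((r-i)^+)\ge\min\{i,r\}/r$. So each step with $r\ge\rho$ lowers $\varphi+\omega$ by at least one in expectation. The expected number of these steps is at most

$$\varphi(n-s)+\omega(n-s)\le\Phi+1+\ln\max\{1,(n-s)/\rho\}.$$

If $1\le r<\rho$, then $\Pr(i<r)\le r(r-1)/m<1/2$. Hence the expected number of steps of this kind is at most two. At most one step has $r=0$.

Finally, (1.2) shows that $(n-s)/\rho$ is at most $\sqrt{8\Phi}$ if $s\ge n/2$, and at most $4\sqrt2\,\Phi$ if $1\le s<n/2$. Both numbers are at most $1+6\Phi$.

(c) Call the indices in $O\cap N^+$ and $L\cap N^0$ misplaced. Initially their expected number is $(n-s)/2$. Step 2(a) moves a misplaced index, by Lemma 3.2(a).

In step 2(c) we have $F(w)\ge0$ and $w_j<0$. The vector $v=w-(w_j/d_j)d$ satisfies $v\ge0$, $F(v)\ge0$ and $v_j=0$. Lemma 3.1 gives $u\le v$, so $j\in N^0$.

Thus every move corrects a misplaced index. The cost is the number of moves plus three, and the final $w$ satisfies (1.1). □

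## 4 Lower bounds

We construct a hard problem one index at a time, starting from a problem with $u=F(u)=0$. At an index with $u_j=F_j(u)=0$, either quantity can be made slightly positive. A linear condition can follow at most one of these two changes. We show that each change it fails to follow accounts for one dimension in the span of the answers.

Fix $0<\eta<n^{-1/2}$, and let $\mathcal B$ be the open set of matrices with all entries in $(0,\eta/n)$. For $B\in\mathcal B$ we have $\|B\|<\eta$, and $A=I-B$ is a nonsingular $M$-matrix. For $z\in R^n$, the *instance* $(B,z)$ is

$$F(x)=x-z-B(x-z^+).$$

Its solution is $u=z^+$, and $z=u-F(u)$.

Put $\xi=x-F(x)$. Conditions (2.1) and (2.2) become $x_j=X_j(\xi_j)$, with

$$X_j(\xi_j)=\gamma_j+\beta_j\xi_j\qquad\text{and}\qquad X_j(\xi_j)=\max\{\psi_j,\gamma_j+\xi_j\},$$

respectively. Each $X_j$ is $1$-Lipschitz. We identify the subproblem with $X$ and its answer with the unique solution $\xi$ of

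$$\xi-z=B\big(X(\xi)-z^+\big). \tag{4.1}$$

By the contraction principle, $\xi$ depends continuously on $(B,z)$ for fixed $X$.

A *strategy* is a Borel rule that poses $n+1$ subproblems whose solutions $x^1,\dots,x^{n+1}$ are affinely independent on every instance. A method with a fixed seed gives a strategy as follows. Run it for at most $n+1$ subproblems. If a point in the affine hull of the earlier pairs $(x^i,F(x^i))$ satisfies a subproblem, that point is its answer, so the subproblem can be skipped. Afterwards, evaluate $F$ at points outside the current affine hull until $n+1$ answers have been collected.

Fix a strategy. A *history* $h=(\xi^1,\dots,\xi^t)$, $t\le n$, determines the subproblems $X^1,\dots,X^{t+1}$ and the points $x^i=X^i(\xi^i)$. Define the $n\times t$ matrices

$$M(h,z)=[x^i-z^+]_{i\le t},\qquad Y(h,z)=[\xi^i-z]_{i\le t}.$$

By (4.1), the instance $(B,z)$ produces $h$ if and only if $BM=Y$.

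Let $\tau=\tau(B,z)\le n+1$ be the first $t$ for which $x^1-u,\dots,x^t-u$ are linearly dependent. Equivalently, it is the first $t$ with $u\in\operatorname{aff}\{x^1,\dots,x^t\}$. The first $\tau-1$ answers form the *terminal history* of $(B,z)$.

**Lemma 4.1**

(a) *If $(B,z)$ produces a history $h$ of length less than $\tau$, then for every $z'$ near $z$ some instance $(B',z')$ produces $h$.*

(b) *A method that is correct on all instances has cost at least $\tau(B,z)$ on $(B,z)$.*

(c) *Let $h$ be the terminal history of $(B,z)$, of length $t$. There is $c\in R^t$ such that*

$$X^{t+1}(z+Yc)=z^++Mc,\qquad \alpha:=1-\sum_ic_i\ne0. \tag{4.2}$$

*Moreover, $h$ is the terminal history of every instance $(B',z)$ that produces it.*

*Proof* (a) Write $M',Y'$ for the matrices belonging to $(h,z')$. Since $M$ has full column rank, we can take

$$B'=B+(Y'-BM')(M'^TM')^{-1}M'^T,$$

which tends to $B$ as $z'\to z$.

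(b) If the method stopped earlier, (a) would give an instance with $z'\ne z$ and the same output. But the output determines $z$.

(c) We have $x^{t+1}-u=Mc$ for some $c$, and then $\xi^{t+1}-z=BMc=Yc$. Affine independence gives $\alpha\ne0$. If $B'M=Y$, then $z+Yc$ also solves (4.1) for $B'$, so $\tau(B',z)=t+1$. □

By (c), we may speak of terminal histories *for $z$*. None of them is a proper initial segment of another.

Say that a subspace $V$ *covers* $j$ if $\operatorname{dist}(e_j,V)<n^{-1/2}$. Suppose that $V$ covers $k\ge1$ indices, and let $P_V$ be the orthogonal projection onto $V$. Then

$$\dim V=\sum_j\|P_Ve_j\|^2>k(1-1/n)\ge k-1.$$

Let $\kappa(B,z)$ be the number of indices $j$ with $z_j\ne0$ that are covered by the range of $M(h,z)$, where $h$ is the terminal history. It follows that

$$\tau(B,z)\ge1+\kappa(B,z). \tag{4.3}$$

Let $z_j=0$ and $\sigma\in\{1,-1\}$. We call the pair $(j,\sigma)$ *missed* at $(B,z)$ if subproblem number $\tau$ has a linear condition at $j$ and $\beta_j\sigma\ne\sigma^+$. The equality $\beta_j\sigma=\sigma^+$ requires $\beta_j=1$ for $\sigma=1$, and $\beta_j=0$ for $\sigma=-1$. Hence, if $z$ has $m$ zero components, at least $(m-s)^+$ of the $2m$ pairs are missed.

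**Lemma 4.2** *Let $h$ be the terminal history of $(B,z)$, let $z_j=0$, and put $z'=z+\sigma\delta e_j$. Let $\chi=1$ if $(j,\sigma)$ is missed, and $\chi=0$ otherwise. For all sufficiently small $\delta>0$, every instance $(B',z')$ that produces $h$ satisfies*

$$\kappa(B',z')\ge\kappa(B,z)+\chi.$$

*Proof* Let $t$ be the length of $h$, and put $u'=u+\sigma^+\delta e_j$. For small $\delta$, the matrix $M'=M(h,z')$ has rank $t$, and its range covers every index covered by the range of $M$. The terminal history $h'$ of $(B',z')$ therefore begins with $h$, and the range $V'$ of $M(h',z')$ covers these indices. It remains to show that $V'$ covers $j$ when $\chi=1$.

Let $(x',\xi')$ solve subproblem $t+1$ for $(B',z')$. The vector $x'-u'$ lies in $V'$: it is either a column of $M(h',z')$ or a combination of the columns of $M'$. Take $c,\alpha$ from (4.2), and set

$$x^*=u+Mc,\qquad \xi^*=z+Yc,\qquad v=x'-u'-M'c\in V'.$$

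Using (4.1) and $B'M'=Y(h,z')$, we obtain

$$v=x'-x^*-\alpha\sigma^+\delta e_j,\qquad B'v=\xi'-\xi^*-\alpha\sigma\delta e_j. \tag{4.4}$$

Both $(x',\xi')$ and $(x^*,\xi^*)$ satisfy $x=X^{t+1}(\xi)$. In particular, $x'_j-x^*_j=\beta_j(\xi'_j-\xi^*_j)$. If $v=0$, then (4.4) would give $\sigma^+=\beta_j\sigma$. Hence $v\ne0$.

For $i\ne j$, (4.4) and the Lipschitz property give $|v_i|\le|(B'v)_i|$. Therefore

$$\operatorname{dist}(e_j,\operatorname{span}\{v\})=\frac{\|v-v_je_j\|}{\|v\|}\le\|B'\|<n^{-1/2}.\qquad\square$$

For randomized methods we average over instances, following Yao [15]. A strategy may be discontinuous, so we must compare instances that have exactly the same history. The next lemma does this, in a form that also serves Section 5.

Let $\mathcal A$ be either the space of all affine maps of $R^n$ to itself or the subspace of those with symmetric linear part. Let $\Theta$ be a bounded open subset of a Euclidean space. Let $F_{\theta,\delta}\in\mathcal A$ depend smoothly on $(\theta,\delta)\in\Theta\times R$ and have linear part in $I-\mathcal B$.

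For a history $h$ of length $t\le n$, let $\Theta_\delta(h)$ be the set of $\theta$ such that $F_{\theta,\delta}$ produces $h$ and is *regular at time $t$*. This means that, with the points $x^i$ held fixed, the differential of $\theta\mapsto(F_{\theta,\delta}(x^i))_{i\le t}$ has range $\{(G(x^i))_{i\le t}:G\in\mathcal A\}$. Thus $\Theta_\delta(h)$ is a submanifold of $\Theta$. Let $\Theta^t_\delta$ be the union of these sets over all $h$ of length $t$.

**Lemma 4.3** *Let $g$ and $g_\delta$, $\delta>0$, be nonnegative Borel functions on $\Theta$. Suppose that, for every $h$ of length $t$ and every $\theta\in\Theta_0(h)$,*

$$\liminf g_\delta(\theta')\ge g(\theta)\qquad\text{as }\delta\downarrow0,\ \theta'\to\theta,\ \theta'\in\Theta_\delta(h).$$

*Then $\liminf_{\delta\downarrow0}\int_\Theta g_\delta\,d\theta\ge\int_{\Theta_0^t}g\,d\theta$.*

*Proof* We first show by induction on $t$ that, for all nonnegative Borel $\phi$,

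$$\int_{\Theta^t_\delta}\phi\,d\theta=\int\Big(\int_{\Theta_\delta(h)}\phi(\theta)J_t(h,\theta,\delta)\,d\mathcal H(\theta)\Big)\nu_t(dh). \tag{4.5}$$

Here $\mathcal H$ is surface measure, the measure $\nu_t$ does not depend on $\delta$, and for each $h$ the weight $J_t$ is positive and continuous on $\{(\theta,\delta):\theta\in\Theta_\delta(h)\}$. The case $t=0$ is trivial.

Regularity at time $t+1$ implies regularity at time $t$. So fix $h$ of length $t$ and work on $\Theta_\delta(h)$. Partition $R^n$ into finitely many Borel cells on each of which $X^{t+1}(\xi)=a+D\xi$, with $D$ diagonal and $0\le D_{ii}\le1$.

Fix a cell, and use its affine formula on all of $R^n$. This defines a smooth answer $\hat\xi(\theta,\delta)$. By uniqueness, the true answer lies in the cell if and only if $\hat\xi$ does, and then the two agree. A variation $\dot F$ of the instance changes $\hat\xi$ by

$$-(I-BD)^{-1}\dot F(x),\qquad x=a+D\hat\xi.$$

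Suppose that the answer lies in the cell and that $\theta$ is regular at time $t+1$. For variations tangent to $\Theta_\delta(h)$, the vector $\dot F(x)$ then ranges over

$$E=\{G(x):G\in\mathcal A,\ G(x^1)=\dots=G(x^t)=0\}.$$

Since $x\notin\operatorname{aff}\{x^1,\dots,x^t\}$, we have $E=R^n$ in the general case and $E=\{x^i-x^1:2\le i\le t\}^\perp$ in the symmetric case.

In the general case put $S=R^n$. In the symmetric case, $\hat\xi$ maps $\Theta_\delta(h)$ into the affine space $S$ defined by

$$(x^i-x^1)^T(\xi-\xi^1)=(\xi^i-\xi^1)^T(a+D\xi-x^1),\qquad 2\le i\le t.$$

In both cases $S$ depends only on $h$ and the cell. Its direction space is $(I-BD)^{-1}E$, because $\xi^i-\xi^1=B(x^i-x^1)$. Hence $\hat\xi:\Theta_\delta(h)\to S$ is a submersion at the points considered.

The coarea formula now gives (4.5) for $t+1$. The measure $\nu_{t+1}$ is obtained from $\nu_t$ by integrating the new answer over each cell with respect to Lebesgue measure on the corresponding $S$. The weight $J_{t+1}$ is $J_t$ divided by the Jacobian of the submersion.

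Finally, fix $h$. By the implicit function theorem, near each point of $\Theta_0(h)$ the manifolds $\Theta_\delta(h)$ are graphs depending smoothly on $\delta$. A partition of unity and Fatou's lemma give

$$\liminf_{\delta\downarrow0}\int_{\Theta_\delta(h)}g_\delta J_t\,d\mathcal H\ge\int_{\Theta_0(h)}gJ_t\,d\mathcal H.$$

A second application of Fatou's lemma, in (4.5), proves the statement. □

We can now prove the main result.

**Theorem 4.4** *Let $0\le s\le n$ and $\varepsilon>0$. In each statement below, the instance can be chosen with $\|A-I\|<\eta$ and with a strictly complementary solution.*

(a) *Every deterministic method has cost at least $n-s+1$ on some instance.*

(b) *Every randomized method has expected cost at least $1+\Phi/2-\varepsilon$ on some instance.*

(c) *A randomized Borel procedure that poses at most $\Phi/4$ subproblems and then guesses $N^0$ succeeds with probability at most $\exp(-\Phi/16)+\varepsilon$ on some instance.*

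*Proof* (a) Start with $z=0$ and any $B\in\mathcal B$. Make the components of $z$ nonzero one at a time, using Lemmas 4.1(a) and 4.2. In each of the first $n-s$ steps a missed pair is available, and we choose it. The final instance has $\kappa\ge n-s$. Now apply (4.3) and Lemma 4.1(b).

(b) Let $B$ be uniformly distributed in $\mathcal B$. Expectations are taken over $B$ and the seed. Fix $z$ and a pair $(j,\sigma)$ with $z_j=0$. Put $z_\delta=z+\sigma\delta e_j$, and let $\chi_{j,\sigma}$ indicate that the pair is missed at $(B,z)$. We claim that, for every nonnegative nondecreasing $f$,

$$\liminf_{\delta\downarrow0}\mathbb Ef\big(\kappa(B,z_\delta)\big)\ge\mathbb Ef\big(\kappa(B,z)+\chi_{j,\sigma}\big). \tag{4.6}$$

Fix the seed. We use Lemma 4.3 for the space of all affine maps, with $\theta=B$ and

$$F_{\theta,\delta}(x)=x-z-\sigma\delta e_j-B(x-z^+-\sigma^+\delta e_j). \tag{4.7}$$

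If $t<\tau(B,z)$, then $M$ has full column rank, so $B\in\Theta_0^t$. For $0\le t\le n$ define two functions of $B$:

- $g^t=f(\kappa(B,z)+\chi_{j,\sigma})$ if $\tau(B,z)=t+1$, and $g^t=0$ otherwise;
- $g^t_\delta=f(\kappa(B,z_\delta))$ if the first $t$ answers for $(B,z_\delta)$ form a terminal history for $z$, and $g^t_\delta=0$ otherwise.

Lemma 4.2 verifies the hypothesis of Lemma 4.3 for these functions. Since no terminal history for $z$ properly extends another, $\sum_tg_\delta^t\le f(\kappa(B,z_\delta))$. Summing over $t$ and applying Fatou's lemma to the seed proves (4.6).

Let $Z_1,\dots,Z_n$ be independent Bernoulli variables with means $q_m=(m-s)^+/(2m)$. Their sum $Z$ has mean $\Phi/2$. The functions $f_m(k)=\mathbb Ef(k+Z_1+\dots+Z_m)$ are nonnegative and nondecreasing, and $f_0=f$. If $z$ has $m\ge1$ zero components, the proportion of missed pairs is at least $q_m$. Hence

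$$\frac1{2m}\sum_{j,\sigma}f_{m-1}(\kappa+\chi_{j,\sigma})\ge(1-q_m)f_{m-1}(\kappa)+q_mf_{m-1}(\kappa+1)=f_m(\kappa).$$

By (4.6), some pair and some $\delta>0$ satisfy

$$\mathbb Ef_{m-1}\big(\kappa(B,z_\delta)\big)\ge\mathbb Ef_m\big(\kappa(B,z)\big)-\varepsilon/n.$$

Start from $z=0$ and repeat this $n$ times. By (4.3), we obtain $z$ without zero components such that

$$\mathbb Ef(\tau-1)\ge\mathbb Ef(Z)-\varepsilon. \tag{4.8}$$

This inequality also holds for some fixed $B$, with the left side averaged over the seed alone. Taking $f(k)=k$ and using Lemma 4.1(b) proves (b).

(c) Append the subproblem that imposes $x_j=0$ on the guessed set and $F_j(x)=0$ elsewhere. If the guess is right, its solution is $u$, so $\tau-1\le\Phi/4$. The derivation of (4.8) applies to any randomized strategy. Use it with the indicator of $k>\Phi/4$. Chernoff's inequality gives $\Pr(Z\le\mathbb EZ/2)\le\exp(-\mathbb EZ/8)=\exp(-\Phi/16)$, which proves (c). □

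## 5 Symmetric matrices

When $A$ is symmetric, the answers impose linear constraints on $(u,F(u))$, and Lemma 4.1(a) fails. We compensate by letting the nonzero components of $z$ vary together with $B$.

Fix a strategy and an instance $(B,z)$ with $B$ symmetric. Let $P=\{j:z_j\ne0\}$, $p=|P|$ and $r=n-s$. Define

$$\lambda_{j,1}(v)=(Av)_j,\qquad\lambda_{j,-1}(v)=v_j,\qquad U_t=\operatorname{span}\{x^i-x^1:2\le i\le t\}.$$

Call the time $t$ *separated* if the functionals $\lambda_{j,\operatorname{sgn}z_j}$, $j\in P$, have no common nonzero null vector in $U_t$. Call it *good* if it is separated and $t<\tau$. The good times form an interval $0,\dots,t_*$, and $t_*\le p+1$ by a dimension count. Put

$$\Pi(B,z)=\begin{cases}2t_*+1,&t_*+1\text{ is separated},\\2t_*,&\text{otherwise.}\end{cases}$$

Time $1$ is always separated. Hence

$$\Pi\ge1,\qquad\tau-1\ge t_*\ge(\Pi-1)/2. \tag{5.1}$$

**Lemma 5.1** *Take as parameter $\theta=(B,z_P)$, with $B$ symmetric and the signs of $z_P$ fixed. At every good time $t$, the instance is regular for the space of affine maps with symmetric linear part.*

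*Proof* The variations of $x-F(x)$ are $y+\dot B(x-u)$, where $\dot B$ is symmetric and $y=\dot z-B\dot u$. By symmetry of $B$,

$$v^Ty=\sum_{j\in P}\dot z_j\,\lambda_{j,\operatorname{sgn}z_j}(v).$$

Let $G(x)=G(u)+E_0(x-u)$ with $E_0$ symmetric. Since $t$ is separated, we can choose $\dot z_P$ so that $y'=G(u)-y$ is orthogonal to $U_t$.

All components of $M^Ty'$ are then equal, so $M^T[y',\dots,y']$ is symmetric. As $M$ has full column rank, there is a symmetric $E_1$ with $E_1M=[y',\dots,y']$. With $\dot B=E_0+E_1$, the variation equals $G$ at $x^1,\dots,x^t$. □

**Lemma 5.2** *Let $B$ be uniform among the symmetric matrices in $\mathcal B$. Independently, let $z_P$ be uniform in a bounded open box contained in an open orthant. There are indicators $\chi_{j,\sigma}(B,z)$, for $j\notin P$ and $\sigma=\pm1$, of which almost surely at least $r-2p-2$ equal one, such that for every integer $k\ge1$,*

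$$\liminf_{\delta\downarrow0}\Pr\big(\Pi(B,z+\sigma\delta e_j)\ge k\big)\ge\Pr\big(\Pi(B,z)+\chi_{j,\sigma}\ge k\big). \tag{5.2}$$

*Proof* We define the indicators in two cases.

*Case 1: $t_*+1$ is not separated.* The common null space in $U_{t_*+1}$ is spanned by one vector $v$. Put $\chi_{j,\sigma}=1$ exactly when $\lambda_{j,\sigma}(v)\ne0$.

Each minor is a nonzero polynomial on the symmetric matrices, as the Hilbert matrix shows. So almost surely all minors of $A$ are nonzero, and any $n$ of the $2n$ functionals $\lambda_{i,\pm1}$ are independent. At most $n-1$ of them vanish at $v$, and $p$ of these have indices in $P$. Hence at least $n-p+1$ indicators equal one.

*Case 2: $t_*+1$ is separated.* Then $\tau=t_*+1$. Let $\Lambda$ be the set of indices outside $P$ that carry linear conditions in subproblem $\tau$. Define

$$Q(x,\xi)=(x_i-\gamma_i-\beta_i\xi_i)_{i\in\Lambda},\qquad H=\operatorname{span}\{Q(0,0),Q(x^1,\xi^1),\dots,Q(x^{t_*},\xi^{t_*})\}.$$

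Put $\chi_{j,\sigma}=1$ exactly when $(j,\sigma)$ is missed and the unit vector $e_j\in R^\Lambda$ is not in $H$. Since $|\Lambda|\ge r-p$ and $\dim H\le p+2$, at least $r-2p-2$ indicators equal one.

To prove (5.2), write $k=2t+1$ or $k=2t+2$, and suppose that $\Pi(B,z)+\chi_{j,\sigma}\ge k$. Then $t$ is good. Let $(B',z')$ be a sufficiently close symmetric instance with the same first $t$ answers, with support $P\cup\{j\}$ and $z'_j=\sigma\delta$, $\delta>0$. We show that $\Pi(B',z')\ge k$.

Subproblem $t+1$ is the same for both instances, so its two answers are close. Being separated and being good are full rank conditions. Each therefore persists at times $t$ and $t+1$ whenever it holds for $(B,z)$. This settles the case $\Pi(B,z)\ge k$.

Otherwise $t=t_*$, $\Pi(B,z)=k-1$ and $\chi_{j,\sigma}=1$. In Case 1, the additional functional $\lambda_{j,\sigma}$ makes $t+1$ separated, as required.

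In Case 2 we need $\tau(B',z')>t+1$. If this failed, (4.2) would express the solution $(x',\xi')$ of subproblem $t+1$ as an affine combination of the earlier pairs $(x^i,\xi^i)$ and $(z'^+,z')$, with a nonzero coefficient on the last pair. But

$$Q(x',\xi')=0,\qquad Q(z'^+,z')=Q(0,0)+\delta(\sigma^+-\beta_j\sigma)e_j.$$

This would give $e_j\in H$, a contradiction.

Now apply Lemma 4.3 to the family (4.7), with $\theta=(B,z_P)$ and the indicators of the two events in (5.2). By Lemma 5.1, the event on the right is contained in $\Theta_0^t$. □

**Theorem 5.3** *Consider methods that are required to be correct only for symmetric nonsingular $M$-matrices. Every deterministic method has worst-case cost at least $(n-s-2)/4$. Every randomized method has worst-case expected cost at least $(n-s)(n-s-2)/(16n)$.*

*Proof* Append an evaluation of $F$ at the output $u$, and form the strategy. The cost of the original method is then at least $\tau-1$.

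Start with $P=\emptyset$, and suppose that $r-2p-2>0$. Sum (5.2) over $k$, apply Fatou's lemma to the seed, and average over the $2(n-p)$ pairs. For some pair,

$$\liminf_{\delta\downarrow0}\mathbb E\,\Pi(B,z+\sigma\delta e_j)\ge\mathbb E\,\Pi(B,z)+\frac{r-2p-2}{2n}.$$

Draw $\delta$ uniformly from a sufficiently short interval $(0,\delta_0)$. This gives a distribution of the type in Lemma 5.2, with $p$ increased by one. Since $\sum_{p\ge0}(r-2p-2)^+\ge r(r-2)/4$, repetition yields

$$\mathbb E\,\Pi\ge1+\frac{r(r-2)}{8n}-\varepsilon$$

for any prescribed $\varepsilon>0$. The randomized bound follows from (5.1).

For a deterministic method, choose the pairs instead so that $\Pr(\Pi\ge p+1)$ stays positive. By Lemma 5.2, this is possible as long as $r-2p-2>0$. We reach $p\ge(r-2)/2$, and (5.1) gives the stated bound. □

Every method poses at least one subproblem. Together with Theorem 3.4, this shows that the orders $n-s+1$ and $1+(n-s)^2/n$ are also optimal for symmetric matrices.

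**Concluding remark** In the model of Definition 2.1, the outer iteration of TLDD is optimal among deterministic methods that use linear subproblems only. Obstacle subproblems on a fixed fraction $s/n<1$ of the unknowns improve the worst-case count by at most a constant factor, even with randomization. A bounded expected count is possible exactly when $n-s=O(\sqrt n)$.

Our examples are dense, and the components of their solutions may differ greatly in size. They do not restrict methods that read the entries of a sparse matrix or stop at a fixed tolerance. Two questions about constants remain open. For general $s$, we have only placed the randomized cost between $\Phi/2$ and $(1+o(1))\Phi$ as $\Phi\to\infty$. For symmetric matrices, we have determined the order but not the leading constant.
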